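# Support Union Recovery for Heterogeneous Precision Matrices: The Minimax Rate for Every Fixed Number of Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the common support of $K$ random $N\times N$ precision matrices from $n$ sub-Gaussian samples per task. Zhang, Zheng and Honorio showed that pooling the samples succeeds under mutual incoherence and a small-bias condition. Suppose the support has degree $d$ and the tasks fluctuate by a relative amount $\rho$. In the worst case, their bias condition forces the smallest edge weight $\omega$ to be at least of order $\rho^2$. We remove both conditions and determine the cost of weaker edges. For every fixed $n$, the smallest edge weight that permits sign-consistent recovery of the mean precision matrix is of order
$$\min_{1\le m\le n}\Big\{\rho^{m+1}+\sqrt{d^{m-1}\log N/K}\Big\},$$
provided that $d\le\sqrt N$, $K\ge d^2\log N$, and this quantity is at most $d^{-1/2}$. With unlimited tasks, order $1+\log(1/\omega)/\log(1/\rho)$ samples per task are necessary and sufficient. A polynomial-time estimator attains this per-task threshold. For fixed $n$, its number of tasks is optimal up to logarithms at odd orders $m$, and up to a further factor $d$ at even orders.

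## 1 Introduction

The support of a precision matrix records which pairs of variables remain correlated after linear adjustment for all the others. For one sub-Gaussian population, it can be recovered from a number of samples logarithmic in the dimension $N$ [1, 2]. Many data sets instead consist of a large number $K$ of related tasks, each with very few samples. No single task can then be estimated, but the union of their supports may still be learnable.

Zhang, Zheng and Honorio [3] formalized this problem. Task $k$ has precision matrix $\bar\Omega+\Delta^{(k)}$, where the random perturbation is supported inside $\mathrm{supp}(\bar\Omega)$ and has relative size $\rho\le1/2$. Let $d$ be the degree and $\omega$ the smallest edge weight. Their main result (Theorem 2 of [3]) gives sign-consistency of the pooled graphical lasso. For fixed $n$ and fixed norm constants, it needs $K\gtrsim(d^2+\omega^{-2})\log N$, mutual incoherence, and
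$$\beta:=\|\bar\Omega^{-1}-\mathbb E(\bar\Omega+\Delta)^{-1}\|_\infty\lesssim\min\{\omega,1/d\}.$$
The last condition does not weaken as data accumulate, and centering $\Delta$ does not ensure it. For example, $\Delta=\pm tI$ with equal probabilities gives $\beta\ge t^2/\|\bar\Omega\|^3$. Uniformly over centered perturbations, the theorem therefore applies only when $\rho^2\lesssim\min\{\omega,1/d\}$.

To our knowledge, later work has not settled the remaining range. The extension to Ising models [4] keeps incoherence and a condition on the bias of pooling. Transfer learning methods [5, 6] estimate one target matrix with help from similar sources. The shared-support estimator of Bhowal et al. [7] assumes incoherence, small variation of the edge weights, and enough samples to run the graphical lasso in each population. Tran, Abramenko and Jung [8] recover a common graph from heterogeneous blocks of Gaussian data.

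Our approach uses the grouping of samples into tasks, which pooling discards. From $m$ samples of a task one can estimate, without bias, any polynomial of degree $m$ in its covariance matrix. We apply this to a Neumann series for the inverse.

The device itself is known. It underlies higher-order influence functions [9] and recent debiasing of precision functionals [10]. Kong and Valiant [11] used it to estimate residual variance in one population, and the variance scale $d^{m-1}/n^m$ already appears in their work. Polynomial bias correction within units is used for panel data [12], and moment matching for grouped samples appears in [13]. Our support searches adapt the candidate testing of [14] and greedy subset selection [15].

This paper makes three contributions.

First, we recover the support union for every $\rho\le1/2$ and arbitrarily small $\omega$, without incoherence or a condition on $\beta$. For fixed $n$, the estimator of order $m\le n$ needs $\omega\gtrsim\rho^{m+1}$ and $K\gtrsim(d^{m-1}\omega^{-2}+d/\omega)\log N$. The range $\omega\gtrsim\rho^2$ is the case $m=1$.

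Second, we prove matching lower bounds at every order. Each time $\omega$ drops below another power of $\rho$, one more sample per task is necessary, and the number of tasks gains a factor $d$. The lower bound $nK\gtrsim\log N$ of [3] captures neither effect.

Third, we give a polynomial-time estimator that needs the same order of samples per task.

## 2 Preliminaries

| Notation | Description |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |
| $\Vert M\Vert_\infty$ | Largest absolute entry of $M$ |
| $M_{AA}$ | Principal submatrix on $A\subseteq\{1,\dots,N\}$ |
| $M_A^{-1}$ | $(M_{AA})^{-1}$, padded with zeros to size $N\times N$ |
| $v_A$ | The vector $v$ with entries outside $A$ set to zero |
| $C,c$ | Positive constants depending only on $\kappa,\sigma$ of Assumption 1; their values may change |

### 2.1 Tasks with Random Precision Matrices

**Definition 1.** Let $\bar\Omega\succ0$ have support $S$, and let each $S_i=\{j:(i,j)\in S\}$ have at most $d$ elements. Let $0<\rho\le1/2$. A *family with degree $d$ and heterogeneity $\rho$* consists of $K$ independent tasks with the following properties.

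(i) Task $k$ has precision matrix $\Omega^{(k)}=\bar\Omega+\Delta^{(k)}$, and the $\Delta^{(k)}$ are i.i.d.

(ii) Almost surely, $\mathrm{supp}(\Delta^{(k)})\subseteq S$ and $-\rho\bar\Omega\preceq\Delta^{(k)}\preceq\rho\bar\Omega$.

(iii) Given $\Delta^{(k)}$, the task yields $n$ i.i.d. samples with mean zero and covariance $\Sigma^{(k)}=(\Omega^{(k)})^{-1}$.

The condition $\|\Delta\|\le c_{\max}\le\lambda_{\min}(\bar\Omega)/2$ of [3] gives (ii) with $\rho=c_{\max}/\lambda_{\min}(\bar\Omega)$. We drop the superscript for a generic task.

### 2.2 Problem Setting

The data cannot separate $\bar\Omega$ from $\mathbb E\Delta$, so some normalization is needed. Our target is the mean precision matrix $\Theta=\mathbb E\,\Omega$. An estimator is *sign-consistent* if it outputs $\mathrm{sign}(\Theta)$.

For centered perturbations, $\Theta=\bar\Omega$. The two matrices also have the same signs whenever $\|\mathbb E\Delta\|_\infty<\min_S|\bar\Omega_{ij}|$. The theorem of [3] covers some further uncentered laws, for which $\beta$ is small by cancellation. Theorem 2(ii) below recovers $S$ with no centering at all, provided each edge has a positive mean square.

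We treat the support union step only, and do not revisit the novel-task step of [3].

## 3 The Higher-Order Estimation Method

Fix an order $1\le m\le n$, a level $\omega\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. The estimators also use the bounds $d,\rho,\kappa$. Put $L=\log(N/\delta)$ and $B=\lceil64L\rceil$.

Split the tasks into three batches of size $\lfloor K/3\rfloor$. Let $\hat M$ be the pooled sample covariance of the first batch, and set
$$W=\frac{1+\rho^2}{1-\rho^2}\,\hat M.$$
Within each remaining task, form sample covariances $\hat\Sigma_1,\dots,\hat\Sigma_m$ from disjoint blocks of $\lfloor n/m\rfloor$ samples. All sample covariances are uncentered. For a set $A$, with $P=W_A^{-1}$, define
$$G_A^{(l)}=\sum_{j=0}^{l}P(I-\hat\Sigma_1P)\cdots(I-\hat\Sigma_jP),\qquad G_A=G_A^{(m)}.\tag{1}$$
This estimates $\Sigma_A^{-1}$ for that task. If a required inverse does not exist, the output is arbitrary.

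For a statistic $Y$ computed on each task, $\mathrm{med}_B(Y)$ is the median of its averages over $B$ disjoint groups of tasks, of the largest possible equal size. It uses the third batch unless stated otherwise.

**Search estimator.** Fix a node $i$. A set $A\ni i$ with $|A|\le d$ *passes* if
$$\mathrm{med}_{B|H|}\big(u^\top G_{A\cup H}\,e_i\big)\le\omega|H|/2\tag{2}$$
for every $H\subseteq A^c$ with $1\le|H|\le d$ and every $u\in\{\pm1\}^H$. Let $\hat S_i$ be a smallest passing set. For $j\in\hat S_i$, report the sign of $\mathrm{med}_B(e_j^\top G_{\hat S_i}e_i)$. Report zero for the other $j$.

**Greedy estimator.** Put $r=\lfloor m/2\rfloor$ and $T=\lceil12\kappa^2\log(16\kappa/\omega)\rceil$. Divide the second batch into $T$ equal parts. For each $i$, start from $A=\{i\}$ and run $T$ rounds, each on a fresh part. In a round, for $j\notin A$, put
$$w_j=e_j-PWe_j,\qquad \hat g_j=e_j^\top WPe_i+w_j^\top\hat\Sigma_rG_A^{(r-1)}e_i,\tag{3}$$
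omitting the last term if $r=0$. Let $\hat g_j'$ be the same statistic computed from blocks $r+1,\dots,2r$. Add to $A$ the $d$ indices with the largest scores $\hat a_j=\max\{0,\mathrm{med}_B(\hat g_j\hat g_j')\}$, or all remaining indices if fewer than $d$ are left. Call the final set $A_i$, and output
$$\hat\Theta_{ij}=\mathrm{med}_B\big(e_j^\top G_{A_i\cup A_j}e_i\big).$$

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** There are constants $\kappa,\sigma\ge2$ such that, almost surely, $\kappa^{-1}I\preceq\Omega\preceq\kappa I$, and each sample $X$ satisfies
$$\mathbb E[e^{v^\top X}\mid\Sigma]\le e^{\sigma^2v^\top\Sigma v/2}\quad\text{for all }v.$$

**Assumption 2.** $|\Theta_{ij}|\ge\omega$ for all $(i,j)\in S$.

The tail condition in [3] is coordinatewise. Our proofs use only vectors $v$ with at most $s$ nonzero entries, where $s$ is given in each theorem. For such vectors, the coordinatewise condition implies ours with $\sigma$ replaced by $\sigma\kappa\sqrt s$. Theorems 1 and 2 therefore also hold under coordinatewise tails, with $K$ larger by a factor $s^{O(m)}$. Condition (4) below is unchanged.

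### 4.2 Main Theorems

#### 4.2.1 Support union recovery

The upper bounds require
$$\omega\ge C_1q^{m+1},\qquad q=\min\{3\rho,\,0.9\},\tag{4}$$
where $C_1$ is a sufficiently large constant depending only on $\kappa$. Given a set size $s$, write
$$\Lambda=\max\{1,\,1600\sigma^4ms/n\},\qquad U_0=0,\qquad U_l=\frac mn\Lambda^{l-1}\quad(l\ge1).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (4) hold, and let $s=2d$. If*
$$K\ge C\Big(\frac{\rho^2+U_m}{\omega^2}+d+\frac d{n\omega}\Big)\log\frac N\delta,$$
*then the search estimator is sign-consistent with probability at least $1-\delta$.*

*Proof sketch.* The statistic (1) has bias at most $\omega/16$ and variance $O(\rho^2+U_m)$. A candidate that misses $h$ neighbors is refuted by a signal of size $\omega h$. Only $N^{O(h)}$ such candidates matter, so the search costs no extra factor $d$ in the leading term. See Appendix B.

The next theorem concerns the polynomial-time estimator.

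**Theorem 2.** *Suppose Assumption 1 and condition (4) hold, and let $s=2(Td+1)$. If*
$$K\ge C\Big(\frac{\rho^2+U_m+Td^2U_r^2}{\omega^2}+\frac{Td}\omega\Big)\log\frac N\delta,$$
*then the following hold with probability at least $1-\delta$.*

*(i) $\|\hat\Theta-\Theta\|_\infty\le\omega/4$. Under Assumption 2, thresholding $\hat\Theta$ at $\omega/2$ is therefore sign-consistent.*

*(ii) If $\mathbb E\,\Omega_{ij}^2\ge\kappa\omega$ on $S$, then each $S_i$ consists of $i$ and those $j\in A_i\setminus\{i\}$ with*
$$\mathrm{med}_B(e_i^\top G_{A_i}e_i)-\mathrm{med}_B(e_i^\top G_{A_i\setminus\{j\}}e_i)>\omega/2.$$

*Proof sketch.* The scores estimate squared gradients of a regression loss, averaged over tasks. Each round reduces the excess loss by a constant factor, until it is of order $\omega$. The error in entry $(i,j)$ caused by omitted variables is at most the geometric mean of the excess losses of $i$ and $j$. See Appendix C.

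#### 4.2.2 Lower bounds

Let $\mathcal F(d,\rho,\omega)$ be the class of families in Definition 1 that satisfy both assumptions. The hard instances below are non-Gaussian. They have $\kappa=\sigma=2$, $\mathbb E\Delta=0$ and $\|\Delta\|\le\rho\lambda_{\min}(\bar\Omega)$, so they also satisfy Definition 3 of [3].

**Theorem 3.** *Let $d\ge2$ and $N\ge4$. Consider the worst-case error probability over $\mathcal F(d,\rho,\omega)$ of any estimator of $\mathrm{sign}(\Theta)$.*

*(i) If $\omega\le\frac12(\rho/7)^{n+1}$, it is at least $1-2^{-\lfloor N/2\rfloor}$, for every $K$.*

*(ii) If $\omega\le\rho/10$, it is at least $1-(100K\omega^2/\rho^2+\log2)/\log\lfloor N/2\rfloor$.*

Theorems 2 and 3(i) together show that, with unlimited tasks, the least sufficient number of samples per task has order
$$1+\frac{\log(1/\omega)}{\log(1/\rho)}.$$
Part (ii) shows that the term $\rho^2/\omega^2$ in Theorem 1 is necessary. The next theorem shows that the power $d^{m-1}$ is necessary, even for the unsigned support.

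**Theorem 4.** *Let $m\ge1$ be any integer, $m+1\le d\le N/2$ and $\omega\le1/(300\sqrt d)$. If $m\ge2$, assume also that $\omega\le(\rho/(10m))^m$. For every estimator $\hat S$, some family in $\mathcal F(d,\rho,\omega)$ has*
$$\mathbb P\{\hat S\ne S\}\ge1-\frac{4K\omega^2n^m(2m/d)^{m-1}\exp(5mn\omega^{2/m})+\log2}{\log\lfloor N/d\rfloor}.$$
*If $n<m$, the right side can be replaced by $1-1/\lfloor N/d\rfloor$.*

*Proof sketch.* In each task's covariance matrix, two nodes are joined directly and also by a random signed path of length $m$. Depending on the product of the signs, the two contributions to the precision entry cancel or add. The product affects the data only when there are at least $m$ samples. Its effect is spread over about $(d/m)^{m-1}$ possible paths. See Appendix E.

Combining these results gives the minimax rate.

**Corollary 1.** *Fix $n\ge1$. Let $N\ge256$, $2\le d\le\sqrt N$ and $K\ge d^2\log N$, and put*
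$$\psi=\min_{1\le m\le n}\Big\{\rho^{m+1}+\sqrt{d^{m-1}\log N/K}\Big\}.$$
*There are $C_n,c_n>0$, depending only on $n,\kappa,\sigma$, with the following properties.*

*(i) If $\omega\ge C_n\psi$, the search estimator of a minimizing order $m$ is sign-consistent with probability at least $1-1/N$, uniformly over $\mathcal F(d,\rho,\omega)$.*

*(ii) If $\omega\le c_n\min\{\psi,d^{-1/2}\}$, every estimator fails with probability at least $1/2$ on some member of the class.*

For fixed $n$, the condition $K\gtrsim d^2\log N$ is already required in [3]. The cap $d^{-1/2}$ is natural, because a row of $\Theta$ with $d$ entries of size $\omega$ forces $\omega\sqrt d\le\kappa$.

### 4.3 Computational Complexity

The search estimator examines $N^{O(d)}$ sets. The greedy estimator takes $N^2K\,\mathrm{poly}(n,d,T)$ arithmetic operations, with an absolute exponent. For fixed $n$, Theorem 2 requires only
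$$K\gtrsim\big(d^{2\lfloor m/2\rfloor}\omega^{-2}+d/\omega\big)\log^m(e/\omega)\log N.$$
This matches Theorem 1 up to logarithms when $m$ is odd. It loses a further factor $d$ when $m$ is even.

## 5 Conclusion

For heterogeneous sub-Gaussian tasks, additional tasks cannot always replace samples within a task. With $n$ samples each, edges of size $\rho^{n+1}$ are the weakest that can be resolved, and Corollary 1 gives the number of tasks needed above that level. We have not determined the sharp dependence of the constants on a growing $n$. We also do not know whether the extra factor $d$ at even orders is necessary in polynomial time.

## Appendix A. Preliminary Lemmas

We use two standard facts.

*Median of means* [16]. Take $K'\ge B$ independent variables with common mean $\mu$ and variances at most $v$. With probability at least $1-e^{-B/8}$,
$$|\mathrm{med}_B-\mu|\le\sqrt{8vB/K'}.\tag{5}$$

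*Fano's inequality.* Let $\mathbb P_1,\dots,\mathbb P_{N'}$ be laws and let $\mathbb P_0$ be any reference law. Every test among the $N'$ laws has worst-case error at least
$$1-\frac{\max_b\mathrm{KL}(\mathbb P_b\|\mathbb P_0)+\log2}{\log N'}.$$

Set $\eta=\min\{0.9,(\omega/C_1)^{1/(m+1)}\}$, with $C_1\ge320\kappa$. By (4),
$$\eta\ge q,\qquad\eta^{m+1}\le\omega/C_1,\qquad\eta^{-2}\le C_1/\omega.$$

**Lemma 1.** *Suppose $nK\ge CsL/\omega$. With probability at least $1-\delta/2$, for all $|A|\le s$ and every possible task covariance $\Sigma$,*
$$(1-\eta)W_{AA}\preceq\Sigma_{AA}\preceq(1+\eta)W_{AA}.$$

*Proof.* Condition on the covariances in the first batch, and let $M$ be their average. Both $M$ and $\Sigma$ lie between $\bar\Omega^{-1}/(1+\rho)$ and $\bar\Omega^{-1}/(1-\rho)$. With $W_0=\frac{1+\rho^2}{1-\rho^2}M$, this gives
$$(1-q_0)W_0\preceq\Sigma\preceq(1+q_0)W_0,\qquad q_0=\frac{2\rho}{1+\rho^2}\le\frac89\eta.$$

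For an $s$-sparse unit vector $v$, the quantity $v^\top(\hat M-M)v$ is an average of $n\lfloor K/3\rfloor$ independent centered variables with sub-exponential norm at most $C$. Apply Bernstein's inequality on a $1/4$-net of each coordinate sphere. Except with probability $2(9N)^se^{-cnK\eta^2}\le\delta/2$, we get $\|(\hat M-M)_{AA}\|\le\eta/(20\kappa)$ for all $|A|\le s$.

On this event, $(W_0)_{AA}$ lies between $(1-\eta/19)W_{AA}$ and $(1+\eta/19)W_{AA}$. The claim follows because $8/9+2/19<1$. ∎

The hypothesis of Lemma 1 holds in Theorems 1 and 2. Through Appendix C, we condition on a first batch that satisfies its conclusion. For $|A|\le s$ we then have
$$\|W_A^{-1}\|\le2\kappa,\qquad\|W_{AA}\|\le10\kappa,\qquad\|(\Sigma-W)_{AA}\|\le10\kappa\eta.\tag{6}$$

**Lemma 2.** *Let $|A|\le s$ and $0\le l\le m$. Put $G=G_A^{(l)}$ and $\bar G=\mathbb E[G\mid\Sigma]$. For unit vectors $x,y$, which may depend on $\Sigma$ except in (d):*

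*(a) $\|\bar G-\Sigma_A^{-1}\|\le20\kappa\eta^{l+1}$, which is at most $\omega/16$ when $l=m$;*

*(b) $\mathbb E[\|Gy\|^2\mid\Sigma]\le C\Lambda^l$;*

*(c) $\mathbb E[(x^\top(G-\bar G)y)^2\mid\Sigma]\le CU_l$;*

*(d) $\mathrm{Var}(x^\top Gy)\le C(\rho^2+U_l)$.*

*Proof.* Restrict all matrices to $A\times A$. Put $R=I-P^{1/2}\Sigma P^{1/2}$ and $R_t=I-P^{1/2}\hat\Sigma_tP^{1/2}$. Then $\|R\|\le\eta$. Given $\Sigma$, the $R_t$ are independent with mean $R$. Hence
$$G=P^{1/2}\sum_{j\le l}R_1\cdots R_j\,P^{1/2},\qquad\bar G=P^{1/2}\sum_{j\le l}R^j\,P^{1/2}.$$
The corresponding infinite series equals $\Sigma_A^{-1}$. Together with (6) and $\eta\le0.9$, this proves (a).

A sub-Gaussian variable with variance proxy $v$ has fourth moment at most $16v^2$. Since $\|I-R\|\le2$, Cauchy–Schwarz gives, conditionally on $\Sigma$,
$$\mathbb E\big(x^\top(R_t-R)y\big)^2\le\frac{64\sigma^4}{\lfloor n/m\rfloor}\le\nu:=\frac{128\sigma^4m}n.$$
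Summing over $x$ in an orthonormal basis gives $\mathbb E\|R_ty\|^2\le\eta^2+\nu s\le0.9\Lambda$. By independence, $\mathbb E\|R_{t+1}\cdots R_jy\|^2\le(0.9\Lambda)^{j-t}$. Minkowski's inequality now proves (b).

For (c), use the identity
$$R_1\cdots R_j-R^j=\sum_{t=1}^jR^{t-1}(R_t-R)R_{t+1}\cdots R_j.$$
It bounds the conditional $L^2$ norm of $x^\top(G-\bar G)y$ by
$$2\kappa\sqrt\nu\sum_{1\le t\le j\le l}\eta^{t-1}(0.9\Lambda)^{(j-t)/2}\le C\sqrt{U_l}.$$

Finally, any two possible covariances differ by at most $C\rho$ in norm, and so do the corresponding matrices $R,R'$. Since $\|R^j-R'^j\|\le j\eta^{j-1}\|R-R'\|$, the matrix $\bar G$ varies by at most $C\rho$. The law of total variance gives (d). ∎

**Lemma 3.** *For $i\in A$, put $z_i=(\Omega-\Sigma_A^{-1})e_i$ and $D_i(A)=z_i^\top\Sigma z_i$. Then $\Sigma z_i$ vanishes on $A$, and*
$$D_i(A)=\min_{\mathrm{supp}(v)\subseteq A}(\Omega e_i-v)^\top\Sigma(\Omega e_i-v).$$
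*In particular, $D_i$ is nonincreasing in $A$, and $z_i=0$ if $S_i\subseteq A$. Moreover,*
$$\Omega_{ij}-(\Sigma_A^{-1})_{ij}=z_i^\top\Sigma z_j\qquad(i,j\in A).\tag{7}$$

*Proof.* The normal equations of the minimization are $(\Sigma v)_A=e_i$. Their solution is $v=\Sigma_A^{-1}e_i$. Identity (7) follows by expanding and using $\Sigma_A^{-1}\Sigma\Sigma_A^{-1}=\Sigma_A^{-1}$. ∎

## Appendix B. Proof of Theorem 1

Fix $i$. Consider a triple $(A,H,u)$ in (2) with $S_i\subseteq A\cup H$, and let $h=|H|$. By Lemmas 2 and 3, the statistic $u^\top G_{A\cup H}e_i$ has mean within $\omega\sqrt h/16$ of $u^\top\Theta e_i$. Its variance is at most $Ch(\rho^2+U_m)$.

The third batch contains at least $Bd$ tasks. By (5), except with probability $e^{-Bh/8}$,
$$\big|\mathrm{med}_{Bh}(u^\top G_{A\cup H}e_i)-u^\top\Theta e_i\big|\le\frac{\omega h}{16}+Ch\sqrt{\frac{(\rho^2+U_m)L}K}\le\frac{\omega h}4.\tag{8}$$
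We need (8) for two kinds of triples.

*The true set.* Take $A=S_i$ and any $H,u$. There are at most $(2N)^h$ such triples with $|H|=h$, and each has $u^\top\Theta e_i=0$. So $S_i$ passes.

*Its competitors.* Take $A\ne S_i$ with $|A|\le|S_i|$. Choose $H=S_i\setminus A$, which is nonempty, and $u_j=\mathrm{sign}(\Theta_{ji})$. Since $|A\setminus S_i|\le h$, there are at most $(2N)^{2h}$ such sets $A$ for each $h$. Each has $u^\top\Theta e_i\ge\omega h$, so $A$ fails.

Hence $\hat S_i=S_i$. The same estimate with $u=e_j$ and the fixed set $S_i$ gives the correct sign for each $j\in S_i$. Since $e^{-B/8}\le(\delta/N)^8$, these events fail with total probability at most
$$2N\sum_{h\ge1}(2N)^{2h}e^{-Bh/8}+N^2e^{-B/8}\le\delta/2.$$
Adding the failure probability of Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

Put $\epsilon=1/(384\kappa)$ and $\Phi_i(A)=\mathbb E D_i(A)$. Fix $i$ and a round. Condition on the earlier rounds, so that the current set $A$ is fixed. Let
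$$g=-\Sigma z_i,\qquad\tilde g_j=\mathbb E[\hat g_j\mid\Sigma],\qquad a_j=\mathbb E\tilde g_j^2.$$

### C.1 Bias of the scores

For $j\notin A$, we have $g_j=e_j^\top\Sigma\Sigma_A^{-1}e_i$. Since $P\Sigma\Sigma_A^{-1}=P$,
$$g_j=e_j^\top WPe_i+w_j^\top\Sigma\Sigma_A^{-1}e_i.$$
Also $w_j^\top Wv=0$ for every $v$ supported in $A$. With the convention $\bar G_A^{(-1)}=0$, it follows that
$$g_j-\tilde g_j=w_j^\top(\Sigma-W)\big(\Sigma_A^{-1}-\bar G_A^{(r-1)}\big)e_i.$$

Let $J\subseteq A^c$ with $|J|\le d$. Then $|A\cup J|\le s$. By (6), the matrix with columns $w_j$, $j\in J$, has norm at most $1+20\kappa^2$. Lemma 2(a) and $2r+2\ge m+1$ give
$$\|(g-\tilde g)_J\|^2\le\big[200\kappa^2(1+20\kappa^2)\big]^2\eta^{2r+2}\le\epsilon\omega,\tag{9}$$
once $C_1$ is large enough in terms of $\kappa$. In particular, $|\tilde g_j|\le C$.

### C.2 Concentration of the scores

For $r\ge1$ and $G=G_A^{(r-1)}$,
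$$\hat g_j-\tilde g_j=w_j^\top(\hat\Sigma_r-\Sigma)Ge_i+w_j^\top\Sigma(G-\bar G)e_i.$$
Given $\Sigma$, the matrices $\hat\Sigma_r$ and $G$ are independent. The fourth-moment bound and Lemma 2(b),(c) therefore give $\mathrm{Var}(\hat g_j\mid\Sigma)\le CU_r$. This also holds for $r=0$, where the variance is zero.

Since $\hat g_j'$ is a conditionally independent copy, the product $\hat g_j\hat g_j'$ has mean $a_j$. Its second moment is at most $\mathbb E(\tilde g_j^2+CU_r)^2\le C(a_j+U_r^2)$. By (5), except with probability $e^{-B/8}$,
$$|\hat a_j-a_j|\le\frac{a_j}2+C\Big(\frac{TL}K+U_r\sqrt{\frac{TL}K}\Big)\le\frac{a_j}2+\frac{\epsilon\omega}d.\tag{10}$$
At most $N^3$ scores are computed in all. Assume (10) for each of them.

### C.3 Progress in one round

Let $H=S_i\setminus A$, and let $J$ be the selected set. The vector $z_i$ is supported in $A\cup H$, and $g$ vanishes on $A$. So
$$D_i(A)=-z_i^\top g_H\le\sqrt{\kappa D_i(A)}\,\|g_H\|,$$
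which gives $\|g_H\|^2\ge D_i(A)/\kappa$. Taking the residual $z_i+g_J/\kappa$ in Lemma 3 gives
$$D_i(A\cup J)\le D_i(A)-\|g_J\|^2/\kappa.$$

The selection rule ensures $\sum_J\hat a_j\ge\sum_H\hat a_j$. By (10), $\sum_Ja_j\ge\frac13\sum_Ha_j-\frac43\epsilon\omega$. Apply (9) on $J$ and on $H$, with the inequality $\|x\|^2\ge\frac12\|y\|^2-\|x-y\|^2$. This yields
$$\mathbb E\|g_J\|^2\ge\tfrac1{12}\mathbb E\|g_H\|^2-2\epsilon\omega.$$
Consequently,
$$\Phi_i(A\cup J)\le\Big(1-\frac1{12\kappa^2}\Big)\Phi_i(A)+\frac{2\epsilon\omega}\kappa.$$
Starting from $\Phi_i(\{i\})\le\kappa$, we reach
$$\Phi_i(A_i)\le\kappa e^{-T/(12\kappa^2)}+24\kappa\epsilon\omega\le\omega/8.\tag{11}$$

### C.4 The final estimates

The third batch is independent of the sets $A_i$. Each of the at most $2N^2$ medians used in (i) and (ii) has the form $\mathrm{med}_B(e_j^\top G_Ae_i)$ with $|A|\le s$. By Lemma 2 and (5), it lies within $\omega/8$ of $\mathbb E(\Sigma_A^{-1})_{ij}$, except with probability $e^{-B/8}$. The total failure probability, including Lemma 1, is at most $\delta/2+3N^3e^{-B/8}\le\delta$.

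For $A=A_i\cup A_j$, identity (7), Cauchy–Schwarz and (11) give
$$|\Theta_{ij}-\mathbb E(\Sigma_A^{-1})_{ij}|\le\sqrt{\Phi_i(A)\Phi_j(A)}\le\omega/8.$$
This proves (i).

For (ii), suppose $A\ni i$ omits some $j\in S_i$. Then $D_i(A)\ge\|z_i\|^2/\kappa\ge\Omega_{ij}^2/\kappa$, so $\Phi_i(A)\ge\omega$. Hence (11) forces $S_i\subseteq A_i$. By (7), the difference in (ii) is then within $\omega/4$ of $\Phi_i(A_i\setminus\{j\})$. This quantity is zero for $j\notin S_i$ and at least $\omega$ for $j\in S_i$. ∎

## Appendix D. Proof of Theorem 3

Put $a=2\rho/5$. Let $\pi_+,\pi_-$ be two laws for a parameter $t\in[-a,a]$, to be chosen below. Write $\mu_\pm=\mathbb E_{\pi_\pm}(1+t)^{-1}$ and $\bar\mu=(\mu_++\mu_-)/2$.

Given $t$, let $Y_1\in\{0,\pm\sqrt2\}$ be symmetric with variance $1+t$. Let $Y_2$ be independent and uniform on $\{\pm\bar\mu^{-1/2}\}$. Observe $X=(Y_1+Y_2,Y_1-Y_2)/\sqrt2$. Its precision matrix has eigenvalues $(1+t)^{-1}$ and $\bar\mu$, and under $\pi_\pm$,
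$$\Theta_{12}=\pm(\mu_+-\mu_-)/4.$$
With $\bar\Omega=\Theta$, we have $\|\Delta\|/\lambda_{\min}(\bar\Omega)\le2a/(1-a)\le\rho$. Assumption 1 holds with $\kappa=\sigma=2$. Use $\lfloor N/2\rfloor$ independent blocks of this kind, and an independent uniform sign for any leftover coordinate.

*(i)* Let $h=2a/(n+1)$ and $t_k=-a+kh$ for $0\le k\le n+1$. Let $\pi_+$ put mass $2^{-n}\binom{n+1}k$ on $t_k$ for even $k$, and let $\pi_-$ do the same for odd $k$.

Finite differences of order $n+1$ annihilate polynomials of degree at most $n$. The probability of any $n$ samples is such a polynomial in $t$. So $\pi_+$ and $\pi_-$ give the same law to the data. On the other hand,
$$\mu_+-\mu_-=\frac{2^{-n}(n+1)!\,h^{n+1}}{\prod_k(1+t_k)}\ge2(a/e)^{n+1}\ge2(\rho/7)^{n+1},$$
because $\prod_k(1+t_k)\le1$ by the AM–GM inequality. Thus $|\Theta_{12}|\ge\omega$. Choosing $\pi_+$ or $\pi_-$ in each block gives $2^{\lfloor N/2\rfloor}$ sign patterns with the same data law.

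*(ii)* Put $\epsilon=5\omega/\rho\le1/2$. Let $\pi_\pm$ put mass $(1\pm\epsilon)/2$ on $-a$ and the rest on $a$. Then $|\Theta_{12}|\ge a\epsilon/2=\omega$ and $\mathrm{KL}(\pi_-\|\pi_+)\le4\epsilon^2$.

Let $\mathbb P_0$ use $\pi_+$ in every block, and let $\mathbb P_b$ switch block $b$ to $\pi_-$. By data processing, $\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le100K\omega^2/\rho^2$. Fano's inequality finishes the proof. ∎

## Appendix E. Proof of Theorem 4

### E.1 A random signed cycle

Put $a=\omega^{1/m}$. The hypotheses give $a\le1/40$ and $(m+1)a\le1/2$.

A block consists of nodes $1,2$ and disjoint layers $I_1,\dots,I_{m-1}$. For $m\ge2$, each layer has $p=\lfloor(d-2)/(m-1)\rfloor\ge d/(2m)$ nodes. The block has at most $d$ nodes in all.

Fix $\theta\in\{\pm1\}$. Each task draws $v_l$ uniformly from $I_l$, independently over $l$, and sets $v_0=1$ and $v_m=2$. Independently, it draws $\xi\in\{\pm1\}^m$ uniformly subject to $\prod_l\xi_l=\theta$. Its samples are sign vectors with density
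$$f(x)=1+a\sum_{l=1}^m\xi_lx_{v_{l-1}}x_{v_l}+\zeta x_1x_2,\qquad\zeta=(-a)^m/\gamma_{m-1},$$
relative to the uniform law.

Here $\gamma_k$ is the determinant of a symmetric $k\times k$ tridiagonal matrix with unit diagonal and off-diagonal entries $\pm a$. It satisfies $\gamma_0=\gamma_1=1$ and $\gamma_k=\gamma_{k-1}-a^2\gamma_{k-2}$, so $1/2\le\gamma_{m-1}\le1$. Hence $\omega\le|\zeta|\le\min\{2\omega,a\}$ and $|f-1|\le1/2$.

The covariance $\Sigma$ has unit diagonal, and its off-diagonal entries are the coefficients of $f$. Thus $\|\Sigma-I\|\le2a$, and $\Omega$ has eigenvalues in $[0.9,1.1]$. Since $f$ is even and at most $2$,
$$\mathbb E e^{u^\top X}=\mathbb E\cosh(u^\top X)\le1+2(e^{\|u\|^2/2}-1)\le e^{\|u\|^2}\le e^{2u^\top\Sigma u}.$$
This is the tail condition with $\sigma=2$. It is preserved by linear maps and by joining independent blocks.

For $m\ge2$, the covariance of the nodes $v_1,\dots,v_{m-1}$ is tridiagonal. The $(1,m-1)$ entry of its inverse is $(-a)^{m-2}\xi_2\cdots\xi_{m-1}/\gamma_{m-1}$. Therefore the Schur complement of $\Sigma$ on $\{1,2\}$ has off-diagonal entry $\zeta(1-\theta)$. The same formula holds directly for $m=1$. The determinant of this Schur complement lies in $(0,1]$, so
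$$\Omega_{12}=0\ \text{ if }\theta=1,\qquad-\mathrm{sign}(\zeta)\,\Omega_{12}\ge2\omega\ \text{ if }\theta=-1.\tag{12}$$

### E.2 Enforcing the signal condition

Changing the sign of a layer coordinate preserves the law of $\Sigma$. With (12), this shows that $\Theta_0:=\mathbb E_{\theta=1}\Omega$ is diagonal.

Changing the sign of coordinate $2$ turns the model with $\theta=-1$ into the model with $\theta=1$ and $\zeta$ replaced by $-\zeta$. This operation leaves $\Theta_0$ unchanged. Hence
$$\|\mathbb E_{\theta=-1}\Omega-\Theta_0\|\le1.1^2\cdot2|\zeta|\le5\omega.$$

Take a principal submatrix, of the size of the block, of a Sylvester–Hadamard matrix of order below $2d$. Set its diagonal and its entries $(1,2),(2,1)$ to zero, and call the result $Q$. Its other entries are $\pm1$, and $\|Q\|\le\sqrt{2d}+2\le3\sqrt d$. So $\Theta_0+9\omega Q$ has eigenvalues in $[0.8,1.2]$.

By Cholesky factorization, there is an upper triangular $V$ with positive diagonal such that
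$$V^\top\Theta_0V=\Theta_0+9\omega Q.$$
The eigenvalues of $V^\top V$ lie in $[8/11,4/3]$. Since the leading $2\times2$ block of $Q$ is zero, $Ve_1=e_1$ and $Ve_2=e_2$.

Now observe $V^{-1}X$. Its precision matrix $V^\top\Omega V$ has eigenvalues in $[1/2,2]$ and still satisfies (12). Its mean is $\Theta_0+9\omega Q$ for $\theta=1$, and is within $7\omega$ of this matrix for $\theta=-1$. Take $\bar\Omega$ to be this mean.

For $\theta=-1$, the support is the whole block. For $\theta=1$, it is the whole block except the pair $\{1,2\}$, where every task has a zero. In both cases Assumption 2 holds and $\mathrm{supp}(\Delta)\subseteq S$. For $m=1$, we have $\Delta=0$. For $m\ge2$,
$$\|\Delta\|\le\tfrac43\cdot1.1^2\cdot4a\le7a\le\rho/2\le\rho\lambda_{\min}(\bar\Omega).$$
So both models belong to the class. The map $V$ does not depend on $\theta$, and hence does not affect divergences.

### E.3 The divergence of one task

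Let $F_\theta$ be the density of the $n$ samples $x^1,\dots,x^n$ of one block, before the map $V^{-1}$. For $m=1$, we have $F_+=1$ and $\mathrm{KL}(F_-\|F_+)\le4n\omega^2$.

Now let $m\ge2$. With $\xi$ uniform on all of $\{\pm1\}^m$,
$$F_+-F_-=2\,\mathbb E_{v,\xi}\Big[\xi_1\cdots\xi_m\prod_{t=1}^nf(x^t)\Big].$$
Expand the product. Each sample selects the constant term, the direct edge, or one of the $m$ path edges. A term survives the average over $\xi$ exactly when every path edge is selected an odd number of times. In particular, $F_+=F_-$ if $n<m$.

A surviving monomial in $(x^1,\dots,x^n)$ determines both the selections and the path $v$. Distinct monomials are orthonormal under the uniform law, and each of the $p^{m-1}$ paths has probability $p^{1-m}$. Let $k_0$ count the selections of the direct edge and $k_l$ those of path edge $l$. At most $\prod_{l=0}^m n^{k_l}/k_l!$ selections have these counts. Parseval's identity gives
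$$\|F_+-F_-\|_{L^2}^2\le4p^{1-m}e^{n\zeta^2}\sinh^m(na^2)\le4p^{1-m}n^m\omega^2e^{(m+1)na^2}.$$

Next we bound $F_+$ from below. Under $\theta=1$, the $\xi_l$ are centered, and they are pairwise independent unless $m=2$. For fixed $x$, the variable $y=f(x)-1$ therefore satisfies
$$|\mathbb Ey|=|\zeta|\le2a^2,\qquad\mathbb Ey^2\le2ma^2+\zeta^2.$$
Jensen's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give $F_+\ge e^{-(2m+3)na^2}$ everywhere. Bounding the KL divergence by the $\chi^2$ divergence, we obtain
$$\mathrm{KL}(F_-\|F_+)\le4\omega^2n^m(2m/d)^{m-1}e^{5mna^2}.\tag{13}$$
This bound also holds for $m=1$.

### E.4 Many blocks

Take $\lfloor N/d\rfloor$ independent blocks, and fill the remaining coordinates with independent uniform signs. Let $\mathbb P_0$ have $\theta=1$ in every block, and let $\mathbb P_b$ switch block $b$ to $\theta=-1$.

These families have distinct supports, and $\mathrm{KL}(\mathbb P_b\|\mathbb P_0)$ is at most $K$ times the bound in (13). Fano's inequality gives the first claim. If $n<m$, all the $\mathbb P_b$ coincide, which gives the second. ∎

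## Appendix F. Proof of Corollary 1

Write $v_m=\sqrt{d^{m-1}\log N/K}$ for $m\le n$, and $v_{n+1}=\infty$.

*(i)* Let $m$ attain the minimum in $\psi$. For large $C_n$, condition (4) holds, and $K\omega^2\ge C_n^2d^{m-1}\log N$. Moreover,
$$K\ge K\omega\ge C_n\sqrt{K\log N}\ge C_nd\log N.$$
Since $U_m\le(Cd)^{m-1}$, Theorem 1 applies with $\delta=1/N$.

*(ii)* Let $m\le n+1$ be the least index with $v_m\ge\psi/2$. If $m\ge2$, then $v_{m-1}<\psi/2$, so $\rho^m\ge\psi/2$ and $\omega\le2c_n\rho^m$.

If $m=n+1$, Theorem 3(i) applies for small $c_n$.

If $m\le n$, then $K\omega^2\le4c_n^2d^{m-1}\log N$. When $d\ge m+1$, apply Theorem 4 with this $m$. When $d\le m$, we have $d^{m-1}\le n^n$, and we apply Theorem 4 with order $1$. In either case, its hypotheses hold for small $c_n$, and the first term of its numerator is at most $(\log N)/12$. Since $\log\lfloor N/d\rfloor\ge\max\{\frac13\log N,\,4\log2\}$, the error probability is at least $1/2$. ∎
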